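# Tracking block splitting iteration methods and the optimal convergence factor for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly the best worst-case convergence factor of deterministic methods for generalized saddle-point problems of arbitrary dimension. Only bounds for the individual blocks are assumed known, and a step accesses each diagonal block, the coupling matrix and its transpose once. The (1,1)-block is positive definite, the (2,2)-block is positive semidefinite, and either the latter is definite or the coupling matrix has full column rank. The optimal factor is the largest of three explicit numbers, one for each block. The result covers symmetric matrices accessed by products, sector-bounded maps accessed by shifted solves, and gradients of smooth convex functions accessed by evaluation. For a (1,1)-block of the last kind we require the ratio of its upper and lower bounds to be at least 4. The factor is attained by a stationary iteration that has closed-form parameters and needs no Schur-complement solves. Neither Krylov subspace acceleration nor any other deterministic strategy improves it.

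*Keywords:* saddle-point problem; splitting iteration method; optimal convergence factor; oracle complexity; constrained convex minimization.

## 1. Introduction

This paper concerns the fastest possible iterative solution of generalized saddle-point problems

$$
F(y)+Ez=0,\qquad -E^Ty+G(z)=0, \tag{1.1}
$$

where $x=(y,z)\in\mathbb R^p\times\mathbb R^q$, $p\ge q$ and $E\in\mathbb R^{p\times q}$. For $F(y)=By-f$ and $G(z)=C_0z-g$, this is the linear system

$$
\begin{bmatrix}B&E\\-E^T&C_0\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}, \tag{1.2}
$$

whose many applications are surveyed by Benzi *et al.* (2005). When $F$ is a gradient and $G$ is constant, (1.1) is the optimality condition for minimization under linear equality constraints.

Bai & Golub (2007) gave each block of (1.2) its own parameter in the Hermitian and skew-Hermitian splitting iteration (Bai *et al.*, 2003; Benzi & Golub, 2004). For $B=I$ and $C_0=O$, their accelerated method (AHSS) has the optimal factor $(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$, where $\kappa$ is the condition number of $E^TE$. Each step, however, solves a shifted Schur-complement system. They left open the optimal parameters for general blocks (see also Bai, 2009) and asked for good inner iterations. Behind both questions lies a more basic one, which also underlies the work of Bramble & Pasciak (1988), Elman & Golub (1994) and Zulehner (2002): *how fast can any method converge once every use of every block is counted?*

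For a single block with condition number $\kappa$, the answer is known. For symmetric positive-definite matrices it is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Golub & Varga, 1961; Nemirovsky, 1992; see also Dereziński *et al.*, 2026). For gradients of smooth strongly convex functions it is the larger number $1-1/\sqrt\kappa$ (Van Scoy *et al.*, 2018; Drori & Taylor, 2022).

For saddle-point problems, the operation counts are known up to constant factors, that is, up to a power of the convergence factor (Salim *et al.*, 2022; Zhang *et al.*, 2022; Kovalev & Borodich, 2024; see also Li & Grigas, 2026). The closest result is that of Kovalev & Borodich (2024). They identified one condition number per block and matched the order of each operation count by a recursive algorithm with nested loops. Sharp factors are also available for particular splitting methods; see, for example, Briceño-Arias & Roldán (2026).

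Here we find the optimal factor itself. For $0\le m\le\ell$, let $\mathcal S[m,\ell]$ be the set of maps $T$ that satisfy the sector condition

$$
\big\langle T(t)-T(t')-m(t-t'),\ \ell(t-t')-T(t)+T(t')\big\rangle\ge0\qquad\text{for all }t,t'. \tag{1.3}
$$

Equivalently, $T-\frac12(\ell+m)I$ is Lipschitz with constant $\frac12(\ell-m)$. We assume throughout that

$$
F\in\mathcal S[\mu,L],\qquad G\in\mathcal S[\nu,M],\qquad \sigma_{\min}\|z\|\le\|Ez\|\le\sigma_{\max}\|z\|\quad\text{for all }z, \tag{1.4}
$$

where $0<\mu<L$, $0\le\nu\le M$, $0\le\sigma_{\min}\le\sigma_{\max}$, $\sigma_{\max}>0$ and

$$
\tau:=\sigma_{\min}^2/L,\qquad \delta:=\nu+\tau>0 .
$$

Then $F^{-1}\in\mathcal S[1/L,1/\mu]$, so the map $z\mapsto G(z)-E^TF^{-1}(-Ez)$ is Lipschitz and $\delta$-strongly monotone. Hence (1.1) has a unique solution $x^*=(y^*,z^*)$.

Each of $F$ and $G$ may be of any of the following three types. A type specifies a class of maps, the meaning of one *call*, and a function $\varrho$.

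- **Type H.** The map is affine with a symmetric matrix, and a call evaluates it. We put $\varrho_H(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
- **Type P.** The map is the gradient of a potential, and a call evaluates it. Condition (1.3) says that the potential is $m$-strongly convex with $\ell$-Lipschitz gradient. We put $\varrho_P(\kappa)=1-1/\sqrt\kappa$.
- **Type R.** The map is any member of $\mathcal S[m,\ell]$, for instance an affine map with a nonsymmetric matrix. A call solves $t+\theta T(t)=b$, for chosen $b$ and $\theta$ with $1+\theta\ell>0$, and returns $t$ and $T(t)$. We put $\varrho_R(\kappa)=0$.

Write $\varrho_F$ and $\varrho_G$ for the functions that belong to the types of $F$ and $G$, and define

$$
\kappa_F=\frac L\mu,\qquad \kappa_G=\frac{M+\tau}{\delta},\qquad \kappa_E=\frac{\nu+\sigma_{\max}^2/\mu}{\delta},
$$

$$
r_*=\max\{\varrho_F(\kappa_F),\ \varrho_G(\kappa_G),\ \varrho_H(\kappa_E)\}\in(0,1). \tag{1.5}
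$$

We make one further assumption:

$$
L\ge4\mu\quad\text{if }F\text{ is of type P}. \tag{1.6}
$$

Our main result, Theorem 4.1, concerns deterministic methods that use each of $F$, $G$, $E$ and $E^T$ at most $k$ times. Under (1.4) and (1.6), their least worst-case relative error over all dimensions lies between $K_1r_*^k$ and $K_2r_*^k$, with positive constants independent of $k$.

Thus the difficulties of the three blocks do not accumulate: the factor is the same as if only the hardest block had to be paid for. Two consequences for $\nu=M=0$ deserve mention. First, for symmetric $B$, one product with $B$ per step gives the same worst-case factor on the class (1.4) as unlimited exact solves with $B$. Second, if $L\ge4\mu$ and $\sigma_{\max}\ge2\sigma_{\min}$, general smooth strongly convex objectives have exactly the same optimal factor as quadratic ones. This is false in unconstrained minimization.

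Section 2 describes the iteration, and Section 3 proves its convergence. Section 4 proves the matching lower bounds. Section 5 compares the factor with classical ones, Section 6 treats inequality and consensus constraints, and Section 7 lists what remains open.

## 2. The tracking block splitting iterations

Fix an iteration parameter $r\in(0,1)$ and put

$$
\omega=\frac{1+r}{1-r},\qquad \vartheta=\frac{1-r}{2r},\qquad \gamma=\frac{\mu L}{L-\mu}.
$$

The basic component is a *tracker* for a map $T\in\mathcal S[m,\ell]$ with $0<m<\ell$. It receives vectors $w_1,w_2,\ldots$ and, after one call to $T$, answers each $w_k$ with a substitute $y_k$ for $T^{-1}(w_k)$. Let

$$
T_-(t)=T(t)-mt,\qquad T_+(t)=\ell t-T(t),\qquad \kappa=\ell/m,
$$

and choose $h_-$ and $h_+$ from the following table.

| Type | $h_-$ | $h_+$ | Admissible $\kappa$ |
|---|---|---|---|
| H | $(\omega-\kappa)/(\omega+\kappa)$ | $-h_-$ | $1<\kappa\le\omega^2$ |
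| P | $\max\{0,1-\kappa/\omega\}$ | $\max\{0,1-\omega/\kappa\}$ | $(1+r)^2\le\kappa\le(1-r)^{-2}$ |
| R | $0$ | $0$ | $\kappa>1$ |

For admissible $\kappa$ we have $|h_\pm|\le r$ in type H. In type P, one of $h_\pm$ vanishes and the other lies in $[0,r^2]$. Set

$$
\alpha=\frac{1-r}{1-h_-},\qquad \beta=\frac{1+r}{1-h_+}.
$$

Starting from $t_0=\xi_0=\eta_0=0$, the tracker determines $t_k$, $\xi_k$ and $\eta_k$ from

$$
\begin{aligned}
\xi_k-r\xi_{k-1}&=\alpha\big(T_-(t_k)-h_-T_-(t_{k-1})\big),\\
\eta_k+r\eta_{k-1}&=\beta\big(T_+(t_k)-h_+T_+(t_{k-1})\big),\\
\ell\xi_k+m\eta_k&=(\ell-m)w_k,
\end{aligned} \tag{2.1}
$$

and returns $y_k=(\xi_k+\eta_k)/(\ell-m)$. With $y_0=w_0=0$, it follows that

$$
\xi_k=w_k-my_k,\qquad \eta_k=\ell y_k-w_k\qquad(k\ge0). \tag{2.2}
$$

Substituting the first two equations of (2.1) into the third gives

$$
\begin{aligned}
m\ell(\beta-\alpha)\,t_k+(\ell\alpha-m\beta)\,T(t_k)={}&(\ell-m)w_k-r(\ell\xi_{k-1}-m\eta_{k-1})\\
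&+\ell\alpha h_-T_-(t_{k-1})+m\beta h_+T_+(t_{k-1}).
\end{aligned} \tag{2.3}
$$

In types H and P, the table gives $\beta/\alpha=\omega(1-h_-)/(1-h_+)=\kappa$. The coefficient of $T(t_k)$ therefore vanishes. So $t_k$ is explicit, and one evaluation of $T$ completes the step.

In type R, (2.3) is one shifted solve with $\theta=(\ell\alpha-m\beta)/(2rm\ell)$. This call is permitted because $1+\theta\ell=(\ell-m)(1-r)/(2rm)>0$.

Now let $r_*\le r<1$. We use one tracker for $F\in\mathcal S[\mu,L]$ and another for $G+\tau I\in\mathcal S[\delta,\Lambda]$, where

$$
\Lambda=\delta\omega^2,\qquad \Lambda=\delta(1-r)^{-2}\qquad\text{or}\qquad \Lambda=M+\tau+\delta
$$

according as $G$ is of type H, P or R. Since $r\ge\varrho_G(\kappa_G)$, we have $\Lambda\ge M+\tau$, so $G+\tau I$ does belong to $\mathcal S[\delta,\Lambda]$. The ratio $\Lambda/\delta$ is admissible by construction, and $L/\mu$ is admissible by (1.6) and $r\ge\varrho_F(\kappa_F)$. A call to $G+\tau I$ costs one call to $G$.

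**The tracking block splitting (TBS) iteration method.** Put $s_0=z_0=u_0=v_0=0$. For $k=1,2,\ldots$, carry out the following steps.

*Step 1.* Compute $s_k=rs_{k-1}+(1-r)z_{k-1}$ and $w_k=-Es_k$.

*Step 2.* Pass $w_k$ to the tracker for $F$, and let $y_k$ be its answer.

*Step 3.* Compute $u_k=E^Ty_k+\tau s_k$ and $v_k=rv_{k-1}+(1-r)u_k$.

*Step 4.* Pass $v_k$ to the tracker for $G+\tau I$, and let $z_k$ be its answer.

On termination, return $\widetilde x_k=(\widetilde y_k,\widetilde z_k)$, where

$$
\widetilde z_k=z_k+\frac{v_k-u_k}{\omega\delta},\qquad
\widetilde y_k=y_k+E\Big(\frac{s_k-\widetilde z_k}{L}+\frac{\vartheta}{\gamma}(\widetilde z_k-z_k)\Big). \tag{2.4}
$$

Including the initialization and (2.4), $k$ steps use each of $F$, $G$, $E$ and $E^T$ at most $k+1$ times. A fixed number of vectors is stored.

As in AHSS, each diagonal block has its own parameters, and in type R its own shift. The implicit skew-Hermitian half-step has been replaced by two products, taken in the alternating order used by Chambolle & Pock (2011). Block-diagonal preconditioning is included by first scaling the problem as in Bai & Golub (2007) and reading (1.4) for the scaled blocks.

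## 3. Convergence analysis

All the relations of Section 2, apart from the starting values, are satisfied by the constant sequences

$$
y_k=\widetilde y_k=y^*,\quad w_k=-Ez^*,\quad s_k=z_k=\widetilde z_k=z^*,\quad u_k=v_k=E^Ty^*+\tau z^*,
$$

together with $t_k=t^*$, $\xi_k=T_-(t^*)$ and $\eta_k=T_+(t^*)$. Here $t^*=y^*$ in the first tracker and $t^*=z^*$ in the second.

**In the lemmas and proofs of this section, each iterate denotes its deviation from this constant value.** We write $\pi_k^\pm$ for the deviation of the $k$th value of $T_\pm$ from $T_\pm(t^*)$. The linear relations of Section 2 remain valid for the deviations, and $\pi_k^-+\pi_k^+=(\ell-m)t_k$. For a scalar sequence $X_k$ we put

$$
\Delta X_k=X_k-r^2X_{k-1}.
$$

The first lemma shows that the three types of tracker obey the same inequality. In type P, its proof uses the weighted Zames–Falb inequality (Zames & Falb, 1968; Lessard *et al.*, 2016), which also underlies the method of Van Scoy *et al.* (2018).

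**LEMMA 3.1** For a tracker with admissible $\kappa$, there are numbers $\Phi_k$ such that

$$
0\le\Phi_k\le\tfrac14\alpha\beta(\ell-m)\|t_k\|^2\qquad(k\ge0)
$$

and

$$
\langle\xi_k-r\xi_{k-1},\ \eta_k+r\eta_{k-1}\rangle\ge(\ell-m)\,\Delta\Phi_k\qquad(k\ge1). \tag{3.1}
$$

*Proof.* By (2.1), the left-hand side of (3.1) equals $\alpha\beta J_k$, where

$$
J_k=\langle\pi_k^--h_-\pi_{k-1}^-,\ \pi_k^+-h_+\pi_{k-1}^+\rangle .
$$

It suffices to find $\Psi_k$ with $0\le\Psi_k\le\langle\pi_k^-,\pi_k^+\rangle$ and $J_k\ge\Delta\Psi_k$. Indeed, $\langle\pi_k^-,\pi_k^+\rangle\le\frac14\|\pi_k^-+\pi_k^+\|^2$, so we may then take $\Phi_k=\alpha\beta\Psi_k/(\ell-m)$.

*Type R.* Here $J_k=\langle\pi_k^-,\pi_k^+\rangle\ge0$ by (1.3), and we take $\Psi_k=0$.

*Type H.* Let $A$ be the symmetric matrix of $T$. Then $A_0=(A-mI)(\ell I-A)$ is symmetric positive semidefinite. Put $\Psi_k=\langle t_k,A_0t_k\rangle=\langle\pi_k^-,\pi_k^+\rangle$. With $h=h_-=-h_+$, we get

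$$
J_k=\langle t_k-ht_{k-1},\,A_0(t_k+ht_{k-1})\rangle=\Psi_k-h^2\Psi_{k-1}\ge\Delta\Psi_k .
$$

*Type P.* Let $T=\nabla\psi$, $\lambda=\ell-m$ and

$$
\phi(t)=\psi(t^*+t)-\psi(t^*)-\langle T(t^*),t\rangle-\tfrac m2\|t\|^2 .
$$

This function is convex with $\lambda$-Lipschitz gradient, and it satisfies $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla\phi(t_k)=\pi_k^-$. By Nesterov (2004, Theorem 2.1.5),

$$
\phi(t')\ge\phi(t)+\langle\nabla\phi(t),t'-t\rangle+\frac1{2\lambda}\|\nabla\phi(t')-\nabla\phi(t)\|^2 .
$$

Define $U_k=\lambda\phi(t_k)-\frac12\|\pi_k^-\|^2$ and $W_k=\langle\pi_k^-,\pi_k^+\rangle-U_k$. Apply the inequality with $(t,t')$ equal to $(0,t_k)$, $(t_k,0)$ and $(t_i,t_j)$, and use $\lambda t_k=\pi_k^-+\pi_k^+$. This gives, respectively,

$$
U_k\ge0,\qquad W_k\ge0,\qquad \langle\pi_i^-,\pi_j^+\rangle\le W_i+U_j .
$$

If $h_-=0$ and $0\le h_+\le r^2$, then

$$
J_k\ge U_k+W_k-h_+(W_k+U_{k-1})\ge\Delta U_k .
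$$

If $h_+=0$ and $0\le h_-\le r^2$, then

$$
J_k\ge U_k+W_k-h_-(W_{k-1}+U_k)\ge\Delta W_k .
$$

We take $\Psi_k=U_k$ in the first case and $\Psi_k=W_k$ in the second. □

The coupling matrix enters through the positive-semidefinite matrix $N=E^TE/L-\tau I$ and the quadratic form

$$
Q(a,s,z)=r\gamma\|a\|^2+r\langle s,Ns\rangle+\delta\|z\|^2-(1-r)\langle E^Ta-Ns,z\rangle .
$$

**LEMMA 3.2** If $\varrho_H(\kappa_E)\le r<1$, then for all $a$, $s$ and $z$,

$$
Q(a,s,z)\ge r\gamma\Big\|a-\frac\vartheta\gamma Ez\Big\|^2,\qquad
Q(a,s,z)\ge\frac1{4\delta}\big\|2\delta z-(1-r)(E^Ta-Ns)\big\|^2. \tag{3.2}
$$

*Proof.* Completing the squares in $a$ and $s$ gives

$$
Q=r\gamma\Big\|a-\frac\vartheta\gamma Ez\Big\|^2+r\langle s+\vartheta z,N(s+\vartheta z)\rangle+\delta\|z\|^2-r\vartheta^2\Big\langle z,\Big(\frac{E^TE}\gamma+N\Big)z\Big\rangle .
$$

We have $r\vartheta^2=1/(\omega^2-1)$. Since $1/\gamma+1/L=1/\mu$, we also have

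$$
\frac{E^TE}{\gamma}+N=\frac{E^TE}{\mu}-\tau I\preceq(\kappa_E-1)\delta I .
$$

The hypothesis means that $\kappa_E\le\omega^2$, so the first inequality follows.

In particular, $Q\ge0$ everywhere. For fixed $a$ and $s$, the minimum of $Q$ over its last argument equals $Q-\|\nabla_zQ\|^2/(4\delta)$. This minimum is nonnegative, which is the second inequality. □

**THEOREM 3.1** Assume (1.4) and (1.6), and let $r_*\le r<1$. Then the vector returned by the TBS iteration satisfies

$$
\|\widetilde x_k-x^*\|\le Kr^k\|x^*\|\qquad(k\ge1),
$$

where $K$ depends only on $r$, the two types and the six bounds in (1.4).

*Proof.* Let $\Phi_k^F$ and $\Phi_k^G$ be given by Lemma 3.1 for the two trackers. Put

$$
a_k=y_k-\frac{w_k}L=y_k+\frac{Es_k}L,\qquad d_k=v_k-\delta z_k .
$$

Then $u_k=E^Ta_k-Ns_k$ for all $k\ge0$.

In the first tracker, (2.2) gives $\eta_k=La_k$ and $\xi_k=(1-\mu/L)w_k-\mu a_k$. Step 1 gives $w_k-rw_{k-1}=-(1-r)Ez_{k-1}$. Dividing (3.1) by $L-\mu$, we obtain

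$$
\gamma\,\Delta\|a_k\|^2+\Delta\Phi_k^F+(1-r)\langle z_{k-1},E^T(a_k+ra_{k-1})\rangle\le0 .
$$

Step 1 also gives

$$
\Delta\langle s_k,Ns_k\rangle=\langle s_k-rs_{k-1},N(s_k+rs_{k-1})\rangle=(1-r)\langle z_{k-1},N(s_k+rs_{k-1})\rangle .
$$

These two relations combine to give

$$
\Delta\big(\gamma\|a_k\|^2+\langle s_k,Ns_k\rangle+\Phi_k^F\big)+(1-r)\langle z_{k-1},u_k+ru_{k-1}\rangle\le0. \tag{3.3}
$$

In the second tracker, (2.2) gives $\xi_k=d_k$ and $\eta_k=(\Lambda-\delta)z_k-d_k$. By Step 3,

$$
d_k-rd_{k-1}=(1-r)u_k-\delta(z_k-rz_{k-1}).
$$

Dividing (3.1) by $\Lambda-\delta$, we obtain

$$
\Delta\Big(\delta\|z_k\|^2+\frac{\|d_k\|^2}{\Lambda-\delta}+\Phi_k^G\Big)-(1-r)\langle u_k,z_k+rz_{k-1}\rangle\le0. \tag{3.4}
$$

Now add $r$ times (3.3) to (3.4). The terms in $\langle u_k,z_{k-1}\rangle$ cancel, and the remaining mixed terms sum to $-(1-r)\Delta\langle u_k,z_k\rangle$. Hence

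$$
V_k:=Q(a_k,s_k,z_k)+\frac{\|d_k\|^2}{\Lambda-\delta}+r\Phi_k^F+\Phi_k^G
\qquad\text{satisfies}\qquad V_k\le r^2V_{k-1}. \tag{3.5}
$$

The initial deviations are

$$
a_0=-y^*-Ez^*/L,\qquad s_0=z_0=-z^*,\qquad d_0=\nu z^*-E^Ty^*,\qquad t_0=-t^*.
$$

By Lemma 3.1, therefore, $V_0$ is at most a constant times $\|x^*\|^2$.

Finally, since $\omega=2/(1-r)-1$, the deviations of the vectors in (2.4) satisfy

$$
\omega\delta\,\widetilde z_k=d_k+\frac{2\delta z_k-(1-r)u_k}{1-r},\qquad
\widetilde y_k=\Big(a_k-\frac\vartheta\gamma Ez_k\Big)+\Big(\frac\vartheta\gamma-\frac1L\Big)E\widetilde z_k. \tag{3.6}
$$

All four terms of $V_k$ are nonnegative. By (3.2), both deviations are bounded by a constant times $V_k^{1/2}\le r^kV_0^{1/2}$. □

The form $Q$ may be singular. The purpose of (2.4) is to form the combinations of the iterates that $Q$ still controls, and this is what allows the endpoint $r=r_*$ in the theorem.

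## 4. Krylov subspace acceleration and general lower bounds

One might try to improve TBS by Krylov subspace acceleration, variable parameters or inner iterations. We treat all such possibilities at once.

A *method with budget $k$* is a deterministic procedure that knows $p$, $q$, the two types and the six bounds. It makes at most $k$ calls to each of $F$ and $G$, and at most $k$ products with each of $E$ and $E^T$, adaptively and in any order. It then returns a vector $\widehat x$. Its other computations are unrestricted, and its vectors need not lie in any particular span. Define

$$
\mathcal E_k=\inf_{\text{methods}}\ \sup_{\text{problems}}\frac{\|\widehat x-x^*\|}{\|x^*\|},
$$

where the supremum runs over problems of all dimensions $p\ge q$ that have the given types, satisfy (1.4) and have $x^*\ne0$.

The next lemma uses the technique of adaptively chosen rotations (Nemirovsky, 1992). Let $n=6k+4$, and index the standard basis $e_i$ of $\mathbb R^n$ modulo $n$. Let $\Pi e_i=e_{i+1}$ and $D_\pm=\frac12(I\pm\Pi)$. For orthogonal matrices $Y_+$, $Y_-$ and $Z$ with $Ze_0=e_0$, put

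$$
X_\pm=Y_\pm D_\pm Z^T,\qquad\text{so that}\qquad X_+^TX_++X_-^TX_-=I. \tag{4.1}
$$

**LEMMA 4.1** Let $0<m<\ell$ and $\varrho=\varrho_H(\ell/m)$. Suppose that a deterministic procedure evaluates each of the maps

$$
z\mapsto(X_+z,X_-z),\qquad (y_+,y_-)\mapsto X_+^Ty_++X_-^Ty_-
$$

at most $k$ times and then returns $\widehat z$. Then $Y_\pm$ and $Z$ can be chosen so that $z^*=(mX_+^TX_++\ell X_-^TX_-)^{-1}e_0$ satisfies

$$
\|\widehat z-z^*\|\ge\frac{1-\varrho}{1+\varrho}\,\varrho^{k+1}\|z^*\| .
$$

*Proof.* Let $|i|$ be the cyclic distance from $i$ to $0$. For $0\le j\le k$, put

$$
\mathcal Z_j=\operatorname{span}\{e_i:\ |i|\le j\ \text{ or }\ |i|\ge2k+2-j\},\qquad \mathcal Y_j=\mathcal Z_j+\Pi\mathcal Z_j .
$$

These spaces increase with $j$ and have dimension at least $2k+2$. Moreover, $D_\pm\mathcal Z_j\subset\mathcal Y_j$, and $D_\pm^T\mathcal Y_j\subset\mathcal Z_{j+1}$ for $j<k$.

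We construct $Z^T$ and $Y_\pm^T$ gradually, as linear isometries defined on subspaces. After $j$ evaluations of the second map, their ranges are required to lie in $\mathcal Z_j$ and $\mathcal Y_j$, respectively. Initially $Z^Te_0=e_0$, and the maps $Y_\pm^T$ are defined only at $0$.

Such an isometry can be extended by at most one dimension so that its domain contains a prescribed vector, provided the permitted space is not yet filled. It can likewise be extended so that its range contains a prescribed vector of the permitted space. We answer the queries as follows.

- For a query $z$, extend $Z^T$ to $z$. Then extend $Y_\pm^T$ so that their ranges contain $D_\pm Z^Tz\in\mathcal Y_j$, and return the preimages of these two vectors.
- For a query $(y_+,y_-)$, extend $Y_\pm^T$ to $y_\pm$. Then extend $Z^T$ so that its range contains $D_+^TY_+^Ty_++D_-^TY_-^Ty_-\in\mathcal Z_{j+1}$, and return the preimage of this vector.

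At the end, extend $Z^T$ to $\widehat z$. No domain ever needs dimension greater than $2k+2$, so all the extensions are possible. Complete the three isometries to orthogonal matrices. Every answer is then correct for (4.1). Also $Z^T\widehat z\in\mathcal Z_k$, so coordinate $k+1$ of $Z^T\widehat z$ is zero.

On the other hand,

$$
mD_+^TD_++\ell D_-^TD_-=\frac{\ell+m}2I-\frac{\ell-m}4(\Pi+\Pi^T)=\frac{(\sqrt\ell+\sqrt m)^2}{4}(I-\varrho\Pi)(I-\varrho\Pi^T).
$$

Hence $Z^Tz^*=c\sum_{i\in\mathbb Z}\varrho^{\max\{i,-i\}}\Pi^ie_0$ for some $c>0$. Coordinate $k+1$ of this vector is at least $c\varrho^{k+1}$, and its norm is at most $c(1+\varrho)/(1-\varrho)$. The assertion follows. □

For type P we use the following consequence of the lower bound of Drori & Taylor (2022) on the distance to the minimizer.

**LEMMA 4.2** Let $0<m<\ell$. Consider a deterministic method that evaluates a function and its gradient at no more than $k$ points and returns $\widehat t$. In every sufficiently large dimension, the supremum of $\|\widehat t-t^*\|/\|t^*\|$ over $m$-strongly convex functions with $\ell$-Lipschitz gradient and minimizer $t^*\neq0$ is at least $(1-\sqrt{m/\ell})^{k+1}$.

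**THEOREM 4.1** Assume (1.4) and (1.6), and let $r_*$ be given by (1.5). There are constants $K_1,K_2>0$, depending only on the two types and the six bounds, such that

$$
K_1r_*^k\le\mathcal E_k\le K_2r_*^k\qquad(k\ge0).
$$

The TBS iteration with $r=r_*$ attains this rate. The lower bound does not need (1.6). It remains valid if only one block attaining the maximum in (1.5) is subject to the budget and the other two are known completely.

*Proof.* For $k\ge2$, the upper bound follows from Theorem 3.1 with $k-1$ steps. For $k\le1$, return $\widehat x=0$. For the lower bound we distinguish three cases.

*Case 1: $r_*=\varrho_H(\kappa_E)$.* Take $p=2n$, $q=n$ and

$$
F(y)=\begin{bmatrix}LI&O\\O&\mu I\end{bmatrix}y,\qquad
E=\begin{bmatrix}\sigma_{\min}X_+\\ \sigma_{\max}X_-\end{bmatrix},\qquad
G(z)=\nu z-e_0 .
$$

The maps $F$ and $G$ are fixed and belong to all three types. By (4.1), $E$ satisfies (1.4). Eliminating $y$ gives

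$$
\big(\delta X_+^TX_++\kappa_E\delta X_-^TX_-\big)z^*=e_0,\qquad \|x^*\|\le(1+\sigma_{\max}/\mu)\|z^*\| .
$$

A product with $E$ or $E^T$ costs one evaluation of the corresponding map in Lemma 4.1. That lemma, with $m=\delta$ and $\ell=\kappa_E\delta$, gives the bound.

For the other two cases, consider the problem of solving $T(t)=0$ with $k$ calls, where $T\in\mathcal S[m,\ell]$ is of type H or P and $0<m<\ell$. Its worst-case relative error is at least a positive constant times $\varrho_H(\ell/m)^k$ or $\varrho_P(\ell/m)^k$, respectively. For type P this is Lemma 4.2. For type H it follows from Lemma 4.1 with

$$
T(t)=(mX_+^TX_++\ell X_-^TX_-)t-e_0,
$$

since a call to $T$ costs one evaluation of each of the two maps. It remains to embed this problem in (1.1).

*Case 2: $r_*=\varrho_F(\kappa_F)$.* Given $T\in\mathcal S[\mu,L]$, take $q=1$ and $y=(y',y'')$ with $y''$ scalar. Put

$$
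F(y)=(T(y'),Ly''),\qquad Ez=(0,\sigma_{\min}z),\qquad G(z)=\nu z .
$$

Since $\delta>0$, the solution is $x^*=(T^{-1}(0),0,0)$, and the bound follows.

*Case 3: $r_*=\varrho_G(\kappa_G)$.* Given $T\in\mathcal S[\delta,M+\tau]$, take $p=q$ and

$$
F(y)=Ly,\qquad E=\sigma_{\min}I,\qquad G=T-\tau I .
$$

Then $z^*=T^{-1}(0)$ and $\|x^*\|\le(1+\sigma_{\min}/L)\|z^*\|$, and the bound follows again. □

Consequently, the least budget that guarantees relative error $\varepsilon$ is

$$
\frac{\log(1/\varepsilon)}{\log(1/r_*)}+O(1)\qquad(\varepsilon\to0).
$$

The construction in Case 1 also works for $\mu=L=1$, $\nu=0$ and $0<\sigma_{\min}<\sigma_{\max}$. This is the setting in which AHSS has its fourth-root factor. Per pair of products with $E$ and $E^T$, no deterministic method has a worst-case factor below $(\sigma_{\max}-\sigma_{\min})/(\sigma_{\max}+\sigma_{\min})$, which is the factor of the generalized SOR method of Bai *et al.* (2005). The fourth root therefore rests on having a Schur-complement solver that does more than multiply by $E$ and $E^T$.

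## 5. Comparison of convergence factors

We compare guaranteed factors. The numbers below are values of formulas, not results of experiments.

**EXAMPLE 5.1** Let $\nu=M=0$ and $\chi=\sigma_{\max}^2/\sigma_{\min}^2$, so that $\kappa_E=\kappa_F\chi$. For $F$ of type H or R,

$$
r_*=\frac{\sqrt{\kappa_F\chi}-1}{\sqrt{\kappa_F\chi}+1}. \tag{5.1}
$$

For type P with $\kappa_F\ge4$, the optimal factor is the larger of (5.1) and $1-1/\sqrt{\kappa_F}$. It equals (5.1) exactly when $\sqrt\chi\ge2-1/\sqrt{\kappa_F}$, and so whenever $\chi\ge4$.

The classical approach inverts $F$ exactly and minimizes the dual function, whose condition number is at most $\kappa_E$. The Uzawa method then guarantees the factor $(\kappa_E-1)/(\kappa_E+1)$, and the method of Van Scoy *et al.* (2018) guarantees $1-1/\sqrt{\kappa_E}$. Table 1 compares these guarantees with those of TBS, which uses one evaluation of $F$ in place of each inversion.

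TABLE 1 *Asymptotic number of steps per decimal digit, $\log10/\log(1/\text{factor})$*

| $\kappa_F$ | $\chi$ | Uzawa, exact $F^{-1}$ | Dual momentum, exact $F^{-1}$ | TBS, type P | TBS, type H |
|---|---|---|---|---|---|
| 4 | 25 | 115.1 | 21.9 | 11.5 | 11.5 |
| 100 | 1 | 115.1 | 21.9 | 21.9 | 11.5 |
| 100 | 4 | 460.5 | 44.9 | 23.0 | 23.0 |
| 100 | 100 | 11512.9 | 229.1 | 115.1 | 115.1 |

**EXAMPLE 5.2** Let $B$ and $C_0$ in (1.2) be symmetric. The bounds (1.4) give $\kappa_E+\kappa_G-1$ as the bound on the condition number of $C_0+E^TB^{-1}E$. Chebyshev iteration on this matrix, with exact solves with $B$, thus guarantees the factor $\varrho_H(\kappa_E+\kappa_G-1)$. Without any solves, TBS guarantees $\varrho_H(\max\{\kappa_F,\kappa_G,\kappa_E\})$.

These comparisons concern the class (1.4). If the Schur complement is known to be much better conditioned than (1.4) implies, as in stable Stokes discretizations, the class is smaller and exact solves with $B$ can help.

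## 6. Further extensions

The second block need not be Lipschitz or single-valued. Let $G=\nu I+G_0$, where $G_0$ is maximal monotone, and read the second equation of (1.1) as $E^Ty\in G(z)$. A call now evaluates a resolvent of $G_0$. The solution is again unique, because the sum of $G_0$ and a Lipschitz strongly monotone map has exactly one zero.

For example, the inequality constraints $E^Ty\le b$ correspond to $\nu=0$ and $G_0(z)=b+\mathcal N(z)$, where $\mathcal N$ is the normal cone of the nonnegative orthant. In that case a call is a componentwise truncation.

Replace the update of $v_k$ and Step 4 by

$$
\widetilde z_k=(\omega\delta I+G_0)^{-1}\Big(u_k+\frac{2r\delta}{1-r}z_{k-1}\Big),\qquad z_k=(1+r)\widetilde z_k-rz_{k-1}, \tag{6.1}
$$

and keep the formula for $\widetilde y_k$ in (2.4).

**THEOREM 6.1** Let $F$ and $E$ satisfy (1.4) and (1.6), let $\delta>0$, and let $G=\nu I+G_0$ be as above. For this class, $\mathcal E_k$ lies between two positive constant multiples of $r^k$, where

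$$
r=\max\{\varrho_F(\kappa_F),\varrho_H(\kappa_E)\}.
$$

The TBS iteration modified by (6.1) attains this rate.

*Proof.* The problems in Cases 1 and 2 of the proof of Theorem 4.1 belong to this class, which gives the lower bound.

For the upper bound, (6.1) gives

$$
u_k-\frac{\delta}{1-r}(z_k-rz_{k-1})\in G_0\Big(\frac{z_k+rz_{k-1}}{1+r}\Big),
$$

and the constant values of Section 3 satisfy the same inclusion. Pass to deviations. Monotonicity of $G_0$ gives (3.4) without the terms in $d_k$ and $\Phi_k^G$, while (3.3) is unchanged. Hence $V_k=Q(a_k,s_k,z_k)+r\Phi_k^F$ satisfies $V_k\le r^2V_{k-1}$.

Next, multiply (3.3) by $r$ and add $r^2\delta\|z_{k-1}\|^2$ to both sides. After rearrangement this gives

$$
Q(a_k,s_k,-rz_{k-1})\le r^2V_{k-1}.
$$

By the second inequality in (3.2), the deviation of the argument of the resolvent in (6.1) is $O(r^k\|x^*\|)$. The resolvent is Lipschitz with constant $1/(\omega\delta)$, so the same bound holds for the deviation of $\widetilde z_k$. The second identity in (3.6) and the first inequality in (3.2) then bound the deviation of $\widetilde y_k$. □

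For equality constraints, with $\nu=0$ and $G_0\equiv-g$, we can eliminate $z_k$ to obtain

$$
s_{k+1}=s_k+r^2(s_k-s_{k-1})+\frac{(1-r)^2}{\tau}(E^Ty_k+g).
$$

This is the second-order Richardson iteration of Golub & Varga (1961) for the multiplier, with the tracker in place of $F^{-1}$.

The same formula applies to consensus constraints $\mathcal Wy=0$, where $\mathcal W$ is a nonzero symmetric positive-semidefinite communication matrix with nonzero eigenvalues in $[\sigma_{\min}^2,\sigma_{\max}^2]$ (Scaman *et al.*, 2017). Write $\mathcal W=EE^T$ with $E$ of full column rank, and take $g=0$. Then

$$
w_{k+1}=w_k+r^2(w_k-w_{k-1})-\frac{(1-r)^2}{\tau}\mathcal Wy_k ,
$$

and $\widetilde y_k$ is a linear combination of $y_k$, $w_{k-1}$, $w_k$ and $w_{k+1}$. So $E$ is never needed. For $\kappa_F\ge4$ and $\chi\ge4$, smooth strongly convex decentralized minimization therefore converges with the factor (5.1), using one gradient and one communication round per step. Our lower bounds do not address the model in which the network is known.

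## 7. Conclusion

Under (1.4) and (1.6), the optimal worst-case convergence factor of deterministic methods for the saddle-point problem (1.1) is the number (1.5). A stationary splitting iteration with separate, explicit parameters for the two diagonal blocks attains it. The same iteration and the same energy inequality serve for symmetric, nonsymmetric and nonlinear blocks, and only the two numbers $h_\pm$ in each tracker and the auxiliary bound $\Lambda$ change with the type.

Several questions remain open. For $F$ of type P, the proof only uses $L/\mu\ge(1+r_*)^2$, and we have not determined the exact factor below this threshold. We have given every operation the same budget, so the count is exact for the hardest block, while the other blocks may be called more often than necessary. Kovalev & Borodich (2024) minimize all the counts simultaneously up to constant factors, and the exact trade-off between them is not settled here. Finally, we have not treated randomized methods, singular (1,1)-blocks or the effects of rounding errors.
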